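\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\rf{{\mathrm{ref}}}
\def\DEL{{\mathrm{DEL}}}
\def\pr{{\mathrm{pr}}}

\begin{document}

\title{Convergence of machine-learned discrete field theories from Bessel's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Offen's convergence theorem for learning discrete Lagrangian densities by Gaussian process regression. Once the conditions imposed by the data are orthonormalised, the posterior means are partial sums of a single orthonormal series. Bessel's inequality then shows both that the series converges and that its sum is the density of least norm compatible with the data. The proof needs no weak convergence, no existence theorem for minimisers, and no variational characterisation of posterior means. It allows linearly dependent observations and gives formulas for the limit and the error.
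\end{abstract}

\section{Introduction}\label{sec:Introduction}

Many field theories, among them the wave equation and the Schr\"odinger equation, have lattice versions that are governed by a discrete variational principle. Such a theory is encoded in one function of a few variables, its discrete Lagrangian density. This makes the density a natural object to learn from observed fields \cite{Qin}.

Offen \cite{OffenPDE} models the density as a Gaussian process, which he conditions on a normalisation and on the discrete Euler--Lagrange equation at the observed stencils. His main theorem \cite[Theorem~1]{OffenPDE} says that the posterior means converge, as observations accumulate, to the compatible density of least norm. This article gives a simpler proof of that theorem.

\paragraph{Ambiguity of Lagrangian densities and the original proof}
The data do not determine the density, so the posterior means need not approach the density that generated the data. The proof in \cite{OffenPDE}, which follows the treatment of ordinary differential equations in \cite{OffenODE}, locates the limit indirectly. A theorem of Owhadi and Scovel \cite[Theorem~12.5]{OwhadiScovel} turns each posterior mean into the solution of a minimisation problem, and a further minimisation problem defines a candidate limit. Weak compactness provides a convergent subsequence, whose limit is identified by lower semi-continuity of the norm. Weak convergence is then extended to the whole sequence and upgraded to norm convergence by uniform convexity.

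\paragraph{Related convergence results}
We know of no other proof of this theorem in the literature, but shorter ones can be assembled from known results. One can keep the minimisation problems and replace weak compactness by the standard midpoint argument for nested convex sets (see, e.g., \cite{Nguyen} and Appendix~\ref{app:Banach}). Alternatively, one can view interpolation as orthogonal projection \cite{deBoorLynch}. The closest work in this direction is by Albrecht and Iske \cite[Theorem~3.1, Lemma~4.3]{AlbrechtIske}. They prove convergence of generalised kernel interpolants for targets in the closed span of the representers of the data, in their lemma by Pythagoras' identity for nested projections. To deduce Offen's theorem, one must in addition identify the posterior means with interpolants, project the true density onto that infinite-dimensional span, and show that the projection is the compatible density of least norm.

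Convergence to minimal-norm solutions is also classical for moment discretisations of operator equations \cite{NashedWahba}. Martingale methods \cite{Steinwart} treat far more general conditioning problems, but give convergence for almost every observed value, whereas here one particular value is prescribed.

\paragraph{Contribution of article}
We apply the Gram--Schmidt process to the conditions before doing anything else. This one operation replaces the stages above.
\begin{enumerate}
\item The observed quantities become independent standard normal variables, and redundant conditions disappear. The posterior mean can be read off without inverting a covariance matrix.
\item New data append terms to the posterior mean and leave the earlier terms unchanged. The limit is therefore an explicit series and does not have to be constructed or identified separately.
\item Convergence and minimality both follow from expanding one square.
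\end{enumerate}

The tools are not new. Solving infinitely many linear equations in a Hilbert space by orthonormalising them goes back to Schmidt \cite{Schmidt}. The resulting system is called a Newton basis in kernel interpolation \cite{MuellerSchaback,Wenzel} and corresponds to a representing sequence in Gaussian conditioning \cite{TarieladzeVakhania,Travelletti}. The square that we expand is Pythagoras' identity, as used in \cite{AlbrechtIske}, written in this basis. Our contribution is the observation that Offen's theorem, including its probabilistic part, reduces to Schmidt's construction.

\paragraph{Outline}
Sections~\ref{sec:Background} and~\ref{sec:Framework} recall the definitions. Section~\ref{sec:Convergence} states the theorem, and the whole proof is in Section~\ref{sec:Proof}. Section~\ref{sec:Summary} is a summary. Appendix~\ref{app:Banach}, which the proof does not use, covers an auxiliary Banach space statement of \cite{OffenPDE}.

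\section{Lagrangian dynamics}\label{sec:Background}

\subsection{Discrete Euler--Lagrange equation}

Let $\Omega\subset(\R^d)^3$ be open, bounded, and non-empty. A three-point discrete Lagrangian density is a function $L_d\in\mathcal C^1(\overline\Omega)$. A stencil $\mathfrak u=(u,u^+,u_+,u^-,u^-_+,u_-,u^+_-)\in(\R^d)^7$ collects values of a field at neighbouring mesh points, with upper signs for shifts in time and lower signs for shifts in space. It contains the triples
\[
\pr_1(\mathfrak u)=(u,u^+,u_+),\qquad
\pr_2(\mathfrak u)=(u^-,u,u^-_+),\qquad
\pr_3(\mathfrak u)=(u_-,u^+_-,u).
\]
On the closed set $S=\bigcap_{l=1}^3\pr_l^{-1}(\overline\Omega)$ define
\begin{equation}\label{eq:DEL}
\DEL(L_d)(\mathfrak u)=\sum_{l=1}^3\nabla_lL_d(\pr_l(\mathfrak u))\in\R^d,
\end{equation}
where $\nabla_l$ is the gradient in the $l$th argument. A field solves the theory if $\DEL(L_d)$ vanishes at all its stencils. By \eqref{eq:DEL}, $\DEL(L_d)(\mathfrak u)$ is continuous in $\mathfrak u\in S$, and it is linear and bounded in $L_d\in\mathcal C^1(\overline\Omega)$.

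\subsection{Normalisation and data}

The density $L_d=0$ is compatible with every field. For this reason the method also prescribes a value $(p_b,r_b)\in\R^d\times\R$ for the bounded linear map
\[
\Phi_b(L_d)=\bigl(\nabla_2L_d(u_b),\,L_d(u_b)\bigr),
\]
where $u_b\in\Omega$ is a base point. After stencils $\mathfrak u^{(1)},\dots,\mathfrak u^{(j)}\in S$ have been observed, the conditions on $L_d$ are
\begin{equation}\label{eq:Cj}\tag{$\mathrm C_j$}
\Phi_b(L_d)=(p_b,r_b),\qquad \DEL(L_d)(\mathfrak u^{(i)})=0\quad(1\le i\le j).
\end{equation}

\section{Data-driven framework}\label{sec:Framework}

\subsection{The canonical Gaussian process}

Let $(B,\langle\cdot,\cdot\rangle)$ be the reproducing kernel Hilbert space of a kernel $K$ on $\Omega$. Each $\phi\in B^\ast$ has the form $\phi=\langle f,\cdot\rangle$, where the Riesz representer $f=\mathcal K\phi$ is given by $f(x)=\phi(K(x,\cdot))$. The canonical Gaussian process $\xi\in\mathcal N(0,\mathcal K)$ is a family of centred, jointly Gaussian variables $\phi(\xi)$, depending linearly on $\phi\in B^\ast$, with $\E[\phi(\xi)\psi(\xi)]=\phi(\mathcal K\psi)$. Writing $\langle f,\xi\rangle$ for $\phi(\xi)$, we have
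\begin{equation}\label{eq:Cov}
\E\bigl[\langle f,\xi\rangle\langle g,\xi\rangle\bigr]=\langle f,g\rangle\qquad(f,g\in B).
\end{equation}
This notation does not require sample paths of $\xi$ to lie in $B$.

\subsection{Conditional means}

Let $(X,Y)$ be a centred Gaussian vector with $X$ scalar. As usual in Gaussian process regression, $\E[X\mid Y=y]$ denotes the version that is continuous in $y$ on the support of $Y$. Uncorrelated jointly Gaussian variables are independent, so
\begin{equation}\label{eq:Rule}
\E[X\mid Y=y]=a^\top y\qquad\text{if $X-a^\top Y$ is uncorrelated with $Y$.}
\end{equation}
If $Y$ consists of finitely many variables $\phi(\xi)$, the conditional (or posterior) mean of $\xi$ given $Y=y$ is the element $\mu\in B$ with
\[
\langle f,\mu\rangle=\E[\langle f,\xi\rangle\mid Y=y]\qquad\text{for all }f\in B.
\]
When $Y$ has an invertible covariance matrix, \eqref{eq:Rule} applies with $a=\mathrm{Cov}(Y)^{-1}\mathrm{Cov}(Y,X)$ and returns the formula for $\mu$ used in \cite[Section~3.2]{OffenPDE}.

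\section{Convergence analysis}\label{sec:Convergence}

\subsection{Statement of convergence theorem}

\begin{theorem}[{Offen \cite[Theorem~1]{OffenPDE}}]\label{thm:Main}
Let $\Omega\subset(\R^d)^3$ be open, bounded, and non-empty, and let $K\in\mathcal C^1(\overline\Omega\times\overline\Omega)$ be a kernel whose reproducing kernel Hilbert space $B$ is continuously embedded in $\mathcal C^1(\overline\Omega)$. Fix $u_b\in\Omega$, $(p_b,r_b)\in\R^d\times\R$, and stencils
\[
\Omega_0=\{\mathfrak u^{(j)}\}_{j=1}^\infty\subset\bigcap_{l=1}^3\pr_l^{-1}(\Omega).
\]
Suppose that some $L_d^\rf\in B$ satisfies \eqref{eq:Cj} for every $j$. Let $L_{d,(j)}$ be the conditional mean of the canonical Gaussian process $\xi$, given that $\xi$ satisfies \eqref{eq:Cj}.

Then $L_{d,(j)}$ converges in $B$ and in $\mathcal C^1(\overline\Omega)$ to a density $L_{d,(\infty)}\in B$ such that
\begin{itemize}
\item[(i)] $\Phi_b(L_{d,(\infty)})=(p_b,r_b)$,
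\item[(ii)] $\DEL(L_{d,(\infty)})$ vanishes on $\overline{\Omega_0}$,
\item[(iii)] every other element of $B$ with properties (i) and (ii) has strictly larger norm.
\end{itemize}
\end{theorem}

\begin{remark}[Dependent conditions]
The conditions \eqref{eq:Cj} are not assumed to be linearly independent, and they need not be, even for distinct stencils. The entry $u^-_+$ occurs only in the second term of \eqref{eq:DEL}, and $u^+_-$ only in the third. Giving each of them two values, with all other entries fixed, produces four stencils over which the alternating sum of $\DEL(L_d)$ is zero for every $L_d$. The discrete wave equation involves neither entry, so all four stencils can be observations.
\end{remark}

\subsection{Setting and proof of Theorem~\ref{thm:Main}}\label{sec:Proof}

List the scalar conditions in order: first the $d+1$ components of the normalisation, then $d$ components for each stencil. Each prescribes the value of a bounded linear functional on $\mathcal C^1(\overline\Omega)$, hence on $B$, and each is satisfied by $L_d^\rf$. So the $i$th condition reads
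\[
\langle v_i,L_d\rangle=\langle v_i,L_d^\rf\rangle
\]
for some $v_i\in B$. Apply the Gram--Schmidt process to $v_1,v_2,\dots$, skipping every vector that lies in the span of its predecessors. This gives a finite or infinite orthonormal system $e_1,e_2,\dots$ in which an initial segment $e_1,\dots,e_{N_j}$ has the same span as the $v_i$ occurring in \eqref{eq:Cj}. With $c_n=\langle e_n,L_d^\rf\rangle$, the conditions \eqref{eq:Cj} on $L_d\in B$ are therefore equivalent to
\begin{equation}\label{eq:Coefficients}
\langle e_n,L_d\rangle=c_n\qquad(n\le N_j).
\end{equation}

\begin{proposition}\label{prop:PartialSums}
The conditional means are the partial sums $L_{d,(j)}=\sum_{n\le N_j}c_ne_n$.
\end{proposition}

\begin{proof}
By \eqref{eq:Cov}, $\eta=(\langle e_n,\xi\rangle)_{n\le N_j}$ is a standard normal vector. Put $c=(c_n)_{n\le N_j}$. For $\xi$, the conditions \eqref{eq:Cj} read $T\eta=Tc$, where the matrix $T=(\langle v_i,e_n\rangle)_{i,n}$ is injective because the two spans agree. Thus we are conditioning on $\eta=c$. For $f\in B$, the variable $\langle f,\xi\rangle-\sum_{n\le N_j}\langle f,e_n\rangle\eta_n$ is uncorrelated with $\eta$ by \eqref{eq:Cov}. Hence \eqref{eq:Rule} gives
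\[
\E[\langle f,\xi\rangle\mid\eta=c]
=\sum_{n\le N_j}\langle f,e_n\rangle c_n
=\Bigl\langle f,\sum_{n\le N_j}c_ne_n\Bigr\rangle.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
Let $A$ be the set of all $L_d\in B$ with properties (i) and (ii). The continuous function $\DEL(L_d)$ vanishes on $\overline{\Omega_0}\subset S$ as soon as it vanishes on $\Omega_0$. So, by \eqref{eq:Coefficients},
\[
A=\{L_d\in B\mid\langle e_n,L_d\rangle=c_n\text{ for all }n\}.
\]
Using Proposition~\ref{prop:PartialSums} and expanding the square, we obtain Bessel's inequality in the form
\begin{equation}\label{eq:Bessel}
0\le\|L_d-L_{d,(j)}\|_B^2=\|L_d\|_B^2-\sum_{n\le N_j}c_n^2\qquad(L_d\in A).
\end{equation}

\emph{Convergence.} Taking $L_d=L_d^\rf$ in \eqref{eq:Bessel} shows that $\sum_nc_n^2<\infty$. Since $\|L_{d,(k)}-L_{d,(j)}\|_B^2=\sum_{N_j<n\le N_k}c_n^2$ for $k\ge j$ and $B$ is complete, the conditional means converge in $B$, and hence in $\mathcal C^1(\overline\Omega)$, to
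\[
L_{d,(\infty)}=\sum_nc_ne_n.
\]
This sum has the coefficients $c_n$, so it belongs to $A$. This proves (i) and (ii).

\emph{Minimality.} As $\|L_{d,(\infty)}\|_B^2=\sum_nc_n^2$, letting $j\to\infty$ in \eqref{eq:Bessel} gives
\[
\|L_d\|_B^2=\|L_{d,(\infty)}\|_B^2+\|L_d-L_{d,(\infty)}\|_B^2\qquad(L_d\in A).
\]
This proves (iii).
\end{proof}

\begin{remark}[Other discrete Lagrangians]
The proof uses two features of the model: the normalisation and each observation consist of finitely many bounded linear conditions on $B$, and $\DEL(L_d)$ is continuous in the stencil. It therefore applies unchanged to four-point densities, to the normalisation by momenta in \cite[Section~3.2]{OffenPDE}, and to the temporal Lagrangians of \cite[Appendix~B]{OffenPDE}.
\end{remark}

\section{Summary and further directions}\label{sec:Summary}

The data determine the coefficients $c_n$ of a density along an orthonormal system, and nothing more. The posterior means are the partial sums of $\sum_nc_ne_n$. All ambiguity of the density, whether it comes from gauge freedom, alternative Lagrangians, or lack of data, lies in the orthogonal complement of this system. The posterior means have no component there, which explains why the ambiguity does not obstruct convergence.

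The proof also gives the exact error
\[
\|L_{d,(\infty)}-L_{d,(j)}\|_B^2=\sum_{n>N_j}c_n^2,
\]
so convergence rates in $B$ amount to estimates for these tails. Like the original theorem, Theorem~\ref{thm:Main} asserts neither a rate nor non-degeneracy of the limit. Both would require more information about the kernel and the dynamics.

\appendix

\section{Convergence statement in uniformly convex spaces}\label{app:Banach}

On the way to Theorem~\ref{thm:Main}, \cite[Section~5.2]{OffenPDE} proves a statement about norm minimisers in Banach spaces, in which no Gaussian process appears. For completeness, we note that it does not need weak convergence either. It follows from the standard midpoint argument, whose Hilbert space form can be found in \cite{Nguyen}.

\begin{proposition}
Let $B$ be a uniformly convex Banach space that is continuously embedded in $\mathcal C^1(\overline\Omega)$. For a sequence of stencils in $S$, let $A_j$ be the set of $L_d\in B$ satisfying \eqref{eq:Cj}, and assume that $A=\bigcap_jA_j$ is not empty. Then each $A_j$ has a unique element of least norm, and these elements converge in $B$ to the unique element of least norm of $A$.
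\end{proposition}

As before, $A$ is the set of densities in $B$ with properties (i) and (ii).

\begin{proof}
Let $D_1\supseteq D_2\supseteq\cdots$ be closed convex subsets of $B$ with non-empty intersection $D$. The numbers $m_j=\inf_{D_j}\|\cdot\|_B$ increase to a limit $m\le\inf_D\|\cdot\|_B$. Take any $x_j\in D_j$ with $\|x_j\|_B\le m_j+1/j$. If $m=0$, then $x_j\to0$. If $m>0$ and $k\ge j$, then $x_j$ and $x_k$ have norm at most $m+1/j$, while their midpoint lies in $D_j$ and has norm at least $m_j$. Since $m_j/(m+1/j)\to1$, uniform convexity shows that $(x_j)$ is a Cauchy sequence.

In both cases the limit lies in $D$ and has norm $m$, so it minimises the norm on $D$. It is the only minimiser, since the midpoint of two distinct ones would have smaller norm. Apply this first to the constant sequence $A_j,A_j,\dots$ to obtain the minimiser on $A_j$, and then to $D_j=A_j$ with these minimisers as the $x_j$.
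\end{proof}

\end{document}
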